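\documentclass[12pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\MOD}{\mathrm{MOD}}
\newcommand{\Rxor}{\mathrm{Res}(\oplus)}
\newcommand{\Rlin}{\mathrm{Res}(\oplus_p)}
\newcommand{\RPC}[1]{\mathrm{Res}(\mathrm{PC}_{#1})}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Post}{Post}

\title{Regular resolution over parities effectively simulates
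  $\AC[2]$-Frege in quasipolynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Resolution over parities, $\Rxor$, reasons with disjunctions of linear
  equations modulo~$2$. It is a weak fragment of $\AC[2]$-Frege, the
  constant-depth Frege system with parity gates, and it needs exponential size
  on some formulas that the larger system refutes in quasipolynomial size. We
  show that this gap closes, up to quasipolynomial overhead, once the formula
  is given new variables that name all conjunctions of polylogarithmically
  many of its variables. Thus $\Rxor$ effectively simulates $\AC[2]$-Frege of
  every fixed depth in quasipolynomial size. The same holds modulo every
  prime~$p$, and for $p=2$ further padding makes the refutation regular. The
  proof also gives two characterizations that use no new variables. Up to
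  quasipolynomial overhead, constant-depth $\AC[p]$-Frege is equivalent to
  resolution over polynomials of polylogarithmic degree, and to a static
  system in which a refutation is one low-degree reduction to the weak
  pigeonhole principle. The first of these removes a level from the depth
  collapse of Buss, Ko{\l}odziejczyk, and Zdanowski.
\end{abstract}

\noindent
{\small Keywords: \emph{resolution over parities, constant-depth Frege,
  effective simulation, weak pigeonhole principle, proof complexity}}

\section{Introduction}

A separation between two proof systems shows that one of them does badly on
some formula as that formula is written. It leaves open whether a cheap
rewriting of the formula would remove the difficulty. Effective simulations, as
defined by Pitassi and Santhanam~\cite{PS10}, compare systems while allowing
such a rewriting. We use their definition with a larger resource bound. A
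quantity is \emph{quasipolynomial} in~$N$ if it is at most
$2^{(\log N)^{O(1)}}$.

\begin{definition}\label{def:effective}
  A refutation system~$P$ \emph{effectively simulates} a system~$Q$ \emph{in
  quasipolynomial size} if there is a map $(\Gamma,s)\mapsto g(\Gamma,s)$,
  taking a CNF formula and a number to a CNF formula, with two properties.
  \begin{itemize}[itemsep=0pt]
  \item The map is computable in time quasipolynomial in $|\Gamma|+s$, and the
    formulas $\Gamma$ and $g(\Gamma,s)$ are equisatisfiable.
  \item If $\Gamma$ has a $Q$-refutation of size at most~$s$, then
    $g(\Gamma,s)$ has a $P$-refutation of size quasipolynomial in
    $|\Gamma|+s$.
  \end{itemize}
\end{definition}

Several effective simulations with polynomial overhead are known. Resolution
effectively simulates $k$-DNF resolution for fixed~$k$~\cite{AB04}, cutting
planes effectively simulates its quadratic version~\cite{Pud03}, and clause
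learning effectively simulates resolution~\cite{HBPV08}. Our starting point is
the theorem of Buss and Yolcu~\cite{BY24} that regular resolution effectively
simulates resolution, despite the exponential separation between the two. We
ask how much a regular system can simulate when it may also branch on parities.

The system $\Rxor$ of Itsykson and Sokolov~\cite{IS20} has been studied mainly
as a first step toward $\AC[2]$-Frege. Lower bounds were proved for its regular
fragment by Efremenko, Garl\'{\i}k, and Itsykson~\cite{EGI24}, and recently for
the full system by Braun~\cite{Bra26} and Pang~\cite{Pan26}. Lower bounds for
$\AC[p]$-Frege have since been announced~\cite{Tse26}.

Under ordinary simulation, $\Rxor$ is far weaker than $\AC[2]$-Frege. Pang
shows that constant-width formulas of linear polynomial calculus degree need
exponential size in $\Rxor$~\cite[Theorem~1.1]{Pan26}. The pigeonhole principle
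on a suitable sparse expander with twice as many pigeons as holes has linear
degree~\cite{AR03,MN15}, yet it has quasipolynomial-size constant-depth Frege
refutations~\cite{PWW88}.

We prove that regular $\Rxor$ nevertheless effectively simulates
$\AC[2]$-Frege of every fixed depth in quasipolynomial size
(Theorem~\ref{thm:main}). Apart from regularity, the result holds modulo every
prime~$p$. As in~\cite{BY24}, the added clauses depend only on the variables of
the formula and on numerical parameters. They define the conjunctions of
polylogarithmically many variables, and they set some fresh variables to zero.

The theorem strengthens the known depth reductions for $\AC[p]$-Frege. With
quasipolynomial overhead, constant-depth refutations were known to translate
into
\begin{itemize}[itemsep=0pt]
\item Nullstellensatz refutations with extension variables and extension axioms
  that depend on the refutation~\cite{BIKPRS};
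\item proofs of depth three that use threshold gates~\cite{MP98};
\item sequent proofs whose formulas are unbounded Boolean gates over polynomial
  equations of polylogarithmic degree~\cite{BKZ15}.
\end{itemize}
In the last of these, due to Buss, Ko{\l}odziejczyk, and Zdanowski, a line
amounts to a disjunction of unbounded conjunctions of equations. To our
knowledge, no simulation of lower depth was known without additional axioms. We
remove the conjunctions: disjunctions of equations of polylogarithmic degree
suffice. We also show that the weak pigeonhole principle is complete for
quasipolynomial-size $\AC[p]$-Frege under algebraic reductions of
polylogarithmic degree (Corollary~\ref{cor:collapse}).

The proof uses several earlier ideas. Disjunctions are approximated in the
manner of Razborov and Smolensky~\cite{Raz87,Smo87}, a method brought to proof
complexity in~\cite{BIKPRS}. One must then prove, in a system that cannot
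count, that some random seed causes no error. As in~\cite{BKZ15}, a weak
pigeonhole principle takes the place of the probabilistic argument. There the
principle is applied to functions computed with an
$\mathsf{NP}^{\oplus_p\mathsf{P}}$ oracle. Here each statement ``this pigeon
sits in this hole'' is a single low-degree polynomial. We achieve this by
choosing approximators for which one entry of a bad seed can be recovered from
the others, using the coding argument that Atserias and Tzameret~\cite{AT25}
gave for the Schwartz--Zippel lemma. The proof of the weak pigeonhole principle
by Maciel, Pitassi, and Woods~\cite{MPW02} can then be carried out with
disjunctions of equations alone.

\section{Preliminaries}

Throughout, $p$ is a fixed prime and $\Gamma$ is a CNF formula in the variables
$x_1,\dots,x_n$. The size of a formula or a refutation is its number of
symbols, and we assume $|\Gamma|\ge2$. We write $[m]=\{1,\dots,m\}$. Logarithms
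have base~$2$. Constants may depend on~$p$ and on the Frege system fixed below,
but not on the depth.

If $\FF$ is a field containing~$\FF_p$, every function $\{0,1\}^n\to\FF$ is
given by a unique multilinear polynomial. We identify the two. Thus products
are taken pointwise, and $\deg PQ\le\deg P+\deg Q$. Polynomials are
over~$\FF_p$ unless we say otherwise. A polynomial is \emph{Boolean} if its
values lie in $\{0,1\}$. We identify the literal $\overline{x}$ with the
polynomial $1-x$. For a family $\cG$ of polynomials, $\langle\cG\rangle_k$ is
the vector space of all sums $\sum_{G\in\cG}Q_GG$ with $\deg Q_G\le k$.

Frege formulas are built from variables and the constants $0,1$ using $\neg$,
binary~$\lor$, and connectives $\MOD_i$ of unbounded arity, for $i\in\FF_p$. If
$\varphi=\alpha\lor\beta$, the list of \emph{disjuncts} of~$\varphi$ is that
of~$\alpha$ followed by that of~$\beta$. Any other formula is its own only
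disjunct. Variables and constants have \emph{depth}~$0$, and negation preserves
depth. The depth of a disjunction is one more than the largest depth of its
disjuncts. The depth of a $\MOD_i$ formula is one more than the largest depth
of its arguments, or~$1$ if it has none.

\begin{definition}[{\cite{BIKPRS}}]
  The system \emph{$\AC[p]$-Frege} consists of a fixed finite set of schematic
  rules in $\neg,\lor,0,1$ that is sound and implicationally complete, together
  with the axioms $\MOD_0()$, $\neg\MOD_i()$ for $i\ne0$, and
  \[
    \MOD_i(\vec\theta,\theta)\leftrightarrow
    \bigl(\MOD_i(\vec\theta)\land\neg\theta\bigr)\lor
    \bigl(\MOD_{i-1}(\vec\theta)\land\theta\bigr).
  \]
  Here $\land$ and $\leftrightarrow$ are abbreviations. A refutation
  of~$\Gamma$ derives~$0$ from the clauses of~$\Gamma$, each written in a fixed
  way as a disjunction of its literals. Its depth is the largest depth of a
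  line.
\end{definition}

\begin{definition}[{cf.~\cite{Kra18,Pan26}}]
  A line of $\RPC{k}$ is a set of equations $P=0$ with $\deg P\le k$, read as a
  disjunction and also called a clause. Polynomials are written as sums of
  monomials, and $P=a$ stands for $P-a=0$. The initial lines are $0=0$, the
  clauses $(x=0)\lor(x=1)$, and $\bigvee_{\lambda\in C}(\lambda=1)$ for
  $C\in\Gamma$. The rules are weakening, deletion of an equation $a=0$ with $a$
  a nonzero constant, and
  \[
    \frac{B\lor(P=0)\qquad B'\lor(Q=0)}{B\lor B'\lor(aP+bQ=0)}\ \ (a,b\in\FF_p),
    \qquad\qquad
    \frac{B\lor(P=0)}{B\lor(xP=0)}.
  \]
  A refutation derives the empty clause. The system $\Rlin$ is $\RPC{1}$
  without the last rule, and $\Rxor$ is the case $p=2$.
\end{definition}

We use two standard facts about these systems.

\begin{fact}\label{fact:standard}
  \leavevmode
  \begin{enumerate}[label=(\alph*),itemsep=0pt]
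  \item In $\Rlin$, a clause on at most three variables that is implied by
    clauses of~$\Gamma$ on those variables has a derivation with $O(1)$ lines.
  \item There is a constant $d_0$, independent of~$k$, such that $\RPC{k}$
    refutations can be translated in polynomial time into $\AC[p]$-Frege
    refutations of depth at most~$d_0$.
  \end{enumerate}
\end{fact}

Part~(a) is proved by going through all assignments; see
\cite[Fact~7.1]{Pan26}. For~(b), one writes an equation as a $\MOD$ gate over
conjunctions and verifies each rule by induction on the number of monomials;
see~\cite{BKZ15,Kra18}. Part~(b) is used only in
Section~\ref{sec:corollaries}.

Regularity is defined for $p=2$, in terms of the top-down form of $\Rxor$. A
system of linear equations \emph{falsifies} a clause if all of its solutions
do. In particular, an inconsistent system falsifies every clause.

\begin{definition}
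  A \emph{parity dag} for~$\Gamma$ is a directed acyclic graph with one source
  in which every node~$v$ is labeled by a system $\Phi_v$ of linear equations
  over~$\FF_2$. The source has the empty system, and the system at each sink
  falsifies a clause of~$\Gamma$. Each node~$v$ that is not a sink
  \emph{queries} a linear form~$L_v$ and has an outgoing edge for each
  $a\in\FF_2$. If this edge leads to~$w$, then $\Phi_v\cup\{L_v=a\}$
  implies~$\Phi_w$.

  Let $\Pre(v)$ be the span of the forms queried at proper ancestors of~$v$,
  and let $\Post(v)$ be the span of those queried at~$v$ and its descendants.
  The dag is \emph{regular} if all queries are nonzero and
  $\Pre(v)\cap\Post(v)=\{0\}$ for every~$v$.
\end{definition}

Parity dags and $\Rxor$ refutations can be converted into each other in
polynomial time~\cite{IS20,EGI24}. By a regular $\Rxor$ refutation we mean a
regular parity dag. This is the ``strongly read-once'' condition
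of~\cite{GPT22}, and it implies the regularity condition of~\cite{EGI24}. When
every query is a variable, it is the usual regularity of resolution.

\section{Main result}

For $K\ge1$, let $f(\Gamma,K)$ be the following extension of~$\Gamma$, which is
of the kind used in~\cite{AB04}. It has a new variable $y_I$ for each
$I\subseteq[n]$ with $2\le|I|\le K$. We put $y_{\{i\}}=x_i$ and
$y_\emptyset=1$. For each new variable $y_I$ and each $i\in I$, it contains the
three clauses expressing
\[
  y_I\leftrightarrow x_i\land y_{I\setminus\{i\}}.
\]
This formula is equisatisfiable with~$\Gamma$ and is computable in time
$|\Gamma|^{O(K)}$.

\begin{theorem}\label{thm:main}
  For every prime $p$ there is an integer $c$ with the following property.
  Suppose that $\Gamma$ has an $\AC[p]$-Frege refutation of depth at most~$d$
  and size at most~$s$, where $s\ge2$. Let $K\ge(c\log s)^{d+6}$ be an integer,
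  and let $S=|\Gamma|^{cK}$.
  \begin{enumerate}[label=(\alph*),itemsep=0pt]
  \item The formula $f(\Gamma,K)$ has a $\Rlin$ refutation of size at most~$S$.
  \item If $p=2$ and $z_1,\dots,z_S$ are fresh variables, then
    $f(\Gamma,K)\land\overline{z_1}\land\dots\land\overline{z_S}$ has a regular
    $\Rxor$ refutation of size $\poly(S)$.
  \end{enumerate}
  Hence, for every fixed~$d$, the system $\Rlin$ effectively simulates
  depth-$d$ $\AC[p]$-Frege in quasipolynomial size, and for $p=2$ so does
  regular $\Rxor$.
\end{theorem}

The proof has three steps. We turn the Frege refutation into a static
certificate, turn the certificate into a $\Rlin$ refutation, and finally make
that refutation regular.

\subsection{Pigeonhole certificates}

A \emph{placement} is a matrix $X$ of Boolean polynomials such that
$X_{t,h}X_{t',h}=0$ whenever $t\ne t'$. Equivalently, under every assignment
each column contains at most one~$1$. We think of the rows as pigeons and of
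the columns as holes. The degree of~$X$ is the largest degree of an entry, and
$X_{t,*}$ denotes the family of entries in row~$t$.

\begin{definition}\label{def:certificate}
  Let $k,r\ge1$ and $m=2^r$. A \emph{pigeonhole certificate} for~$\Gamma$ of
  \emph{degree}~$k$ and \emph{order}~$r$ consists of a $2m\times m$
  placement~$X$ and polynomials $A_{t,C}$ for $t\in[2m]$ and $C\in\Gamma$, all
  of degree at most~$k$, such that for every~$t$:
  \begin{enumerate}[label=(C\arabic*),itemsep=0pt]
  \item $\lambda A_{t,C}\in\langle X_{t,*}\rangle_k$ for every $C\in\Gamma$ and
    every literal $\lambda\in C$;
  \item $1\in\langle X_{t,*},A_{t,*}\rangle_k$.
  \end{enumerate}
\end{definition}

A certificate shows that $\Gamma$ is unsatisfiable. Suppose that a satisfying
assignment made row~$t$ vanish. By~(C1) every $A_{t,C}$ would vanish too,
contrary to~(C2). So the assignment would place $2m$ pigeons in $m$ holes
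without a collision.

The polynomials $A_{t,C}$ are needed only for wide clauses. For a clause
$C=\lambda_1\lor\dots\lor\lambda_w$, let $F_C=\prod_j(1-\lambda_j)$. Then
\[
  A_{t,C}=A_{t,C}F_C+\sum_j\lambda_jA_{t,C}\prod_{i<j}(1-\lambda_i).
\]
So if $\Gamma$ has width at most~$w$, conditions (C1) and~(C2) give, for
each~$t$, a Nullstellensatz identity
\begin{equation}\label{eq:narrow}
  1=\sum_hQ_{t,h}X_{t,h}+\sum_{C\in\Gamma}Q_{t,C}F_C,
  \qquad \deg Q_{t,h}\le2k+w,\quad\deg Q_{t,C}\le2k.
\end{equation}

\begin{lemma}\label{lem:certificate}
  If $\Gamma$ has an $\AC[p]$-Frege refutation of depth at most~$d$ and size at
  most~$s$, where $s\ge2$, then it has a pigeonhole certificate of degree
  $(O(\log s))^{d+2}$ and order $O((d+1)\log^2s)$.
\end{lemma}

\begin{proof}
  Let the refutation be $\varphi_1,\dots,\varphi_N$, with $\varphi_N=0$. As in
  Kraj\'{\i}\v{c}ek's conversion of proofs to tree-like form~\cite{Kra94}, we
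  introduce formulas that speak about its initial segments:
  \[
    \psi_0=0,\qquad \psi_i=\psi_{i-1}\lor\neg\varphi_i\quad(i\in[N]).
  \]
  In this proof, all formulas are subformulas of~$\psi_N$. They have depth at
  most $d+1$. At most $2s$ of them are disjunctions, and each has at most $s+1$
  disjuncts.

  Let $\ell=\lceil\log(s+1)\rceil$, so that $s+1\le2^\ell\le2s$. Let $q=p^e$ be
  the least power of~$p$ with $q\ge16s^2\ell$, and put
  \[
    \kappa=e(p-1)=O(\log s),\qquad \Delta=\kappa^{d+1}.
  \]
  Until the end of the proof we allow coefficients in~$\FF_q$. Raising a
  polynomial~$U$ to the power~$p$ only raises its coefficients to that power,
  so it preserves the degree. The indicator function of $U\ne0$ is
  \begin{equation}\label{eq:norm}
    U^{q-1}=\prod_{i=0}^{e-1}\bigl(U^{p^i}\bigr)^{p-1}.
  \end{equation}
  It is thus a product of $\kappa$ factors of degree $\deg U$, one of which
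  is~$U$.

  \medskip\noindent\textbf{Approximators.}
  A \emph{seed} is an array $t=(t_{j,i})\in\FF_q^{[d+1]\times[\ell]}$. For each
  seed~$t$ we define a Boolean polynomial $P_\varphi$ for every
  formula~$\varphi$. The seed is left out of the notation when it is fixed.
  Variables and constants represent themselves, and
  \[
    P_{\neg\theta}=1-P_\theta,\qquad
    P_{\MOD_i(\theta_1,\dots,\theta_a)}
      =1-\bigl(P_{\theta_1}+\dots+P_{\theta_a}-i\bigr)^{p-1}.
  \]
  Let $\varphi$ be a disjunction of depth~$j$. Index its disjuncts by distinct
  strings $b\in\{0,1\}^\ell$, in a way that does not depend on~$t$. Put
  $u_b=P_\theta$ if $b$ is the index of~$\theta$, and $u_b=0$ if $b$ is unused.
  With the convention $0^0=1$, define
  \[
    U_\varphi=\sum_{b\in\{0,1\}^\ell}u_b\prod_{i=1}^{\ell}t_{j,i}^{\,b_i},
    \qquad P_\varphi=U_\varphi^{\,q-1}.
  \]
  By induction, if $\varphi$ is any formula of depth~$j$, then
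  $\deg P_\varphi\le\kappa^j\le\Delta$, and $P_\varphi$ depends only on the
  first $j$ rows of~$t$.

  \medskip\noindent\textbf{The placement.}
  Let $\varphi$ again be a disjunction of depth~$j$, and let
  $b\in\{0,1\}^\ell$. We pass from $u_b$ to $U_\varphi$ one coordinate at a
  time. For $0\le i\le\ell$, put
  \[
    U_{\varphi,b,i}=\sum_{a\in\{0,1\}^i}
      u_{a_1\dots a_ib_{i+1}\dots b_\ell}\prod_{i'=1}^{i}t_{j,i'}^{\,a_{i'}}.
  \]
  Then $U_{\varphi,b,0}=u_b$ and $U_{\varphi,b,\ell}=U_\varphi$. For
  $i\in[\ell]$, let
  \[
    Y^t_{\varphi,b,i}
      =U_{\varphi,b,i-1}^{\,q-1}\bigl(1-U_{\varphi,b,i}^{\,q-1}\bigr).
  \]
  This Boolean polynomial has degree at most~$2\Delta$. It says that a nonzero
  value becomes zero at step~$i$.

  We claim that
  \begin{equation}\label{eq:disjoint}
    Y^t_{\varphi,b,i}\,Y^{t'}_{\varphi,b,i}=0
    \quad\text{if $t$ and $t'$ differ exactly in the entry $(j,i)$.}
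  \end{equation}
  Splitting the sum according to~$a_i$ gives
  $U_{\varphi,b,i}=V_0+t_{j,i}V_1$, where $V_{b_i}=U_{\varphi,b,i-1}$. The
  polynomials $V_0$ and~$V_1$ depend only on the first $j-1$ rows of~$t$ and on
  $t_{j,1},\dots,t_{j,i-1}$. So they are the same for $t$ and~$t'$. At an
  assignment where both factors in~\eqref{eq:disjoint} equal~$1$, we would have
  \[
    V_0+t_{j,i}V_1=V_0+t'_{j,i}V_1=0\qquad\text{and}\qquad V_{b_i}\ne0.
  \]
  The two equations force $V_0=V_1=0$. This contradiction proves the claim.

  The pigeons are the seeds, and there are $T=q^{(d+1)\ell}$ of them. A hole is
  a tuple $h=(\varphi,b,i,\tau)$, where $\varphi$ is a disjunction, say of
  depth~$j$, where $b\in\{0,1\}^\ell$ and $i\in[\ell]$, and where $\tau$ is a
  seed with the entry $(j,i)$ erased. Define
  \[
    X_{t,h}=\begin{cases}
      Y^t_{\varphi,b,i}&\text{if $t$ extends $\tau$,}\\
      0&\text{otherwise.}
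    \end{cases}
  \]
  By~\eqref{eq:disjoint}, $X$ is a placement. The number of holes is at most
  \[
    2s\cdot2^\ell\cdot\ell\cdot T/q\le T/4.
  \]
  For a clause $C\in\Gamma$ that is a line of the refutation, let
  $A_{t,C}=1-P_C$. For the other clauses, let $A_{t,C}=0$. We now fix~$t$ and
  verify (C1) and~(C2).

  \medskip\noindent\textbf{Disjunctions.}
  Every formula $\varphi$ satisfies the following, where $\theta$ ranges over
  its disjuncts:
  \begin{gather}
    (1-P_\varphi)P_\theta\in\langle X_{t,*}\rangle_{\ell\Delta},
      \label{eq:up}\\
    P_\varphi=\sum_\theta W_\theta P_\theta
      \quad\text{for some $W_\theta$ of degree at most $\Delta$.}
      \label{eq:down}
  \end{gather}
  Both are trivial if $\varphi$ is not a disjunction. For a disjunction,
  \eqref{eq:down} follows from~\eqref{eq:norm}, since $U_\varphi$ is a linear
  combination of the~$P_\theta$. To prove~\eqref{eq:up}, let $b$ be the index
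  of~$\theta$ and write $E_i=U_{\varphi,b,i}^{\,q-1}$. Then $E_0=P_\theta$ and
  $E_\ell=P_\varphi$. Since $(1-E_\ell)E_\ell=0$, telescoping gives
  \[
    (1-E_\ell)E_0=(1-E_\ell)(E_0-E_0E_1\cdots E_\ell)
    =\sum_{i=1}^{\ell}(1-E_\ell)\,E_0\cdots E_{i-2}\,Y^t_{\varphi,b,i}.
  \]
  The coefficient of each $Y^t_{\varphi,b,i}$ has at most $\ell$ factors of
  degree at most~$\Delta$. This proves~\eqref{eq:up}. Applied to the initial
  clauses, \eqref{eq:up} gives~(C1).

  Write $P\equiv Q$ if
  $P-Q\in\langle X_{t,*},A_{t,*}\rangle_{(\ell+O(1))\Delta}$. Any number of
  congruences may be added. A congruence may also be multiplied by a polynomial
  of degree $O(\Delta)$, at the cost of increasing the implicit constant.
  Below, the number of successive multiplications is bounded in terms of the
  Frege system alone.

  Let $\varphi=\alpha\lor\beta$. Expanding $P_\alpha$ and~$P_\beta$
  by~\eqref{eq:down} and applying~\eqref{eq:up} to~$\varphi$ gives
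  $(1-P_\varphi)P_\alpha\equiv0$ and $(1-P_\varphi)P_\beta\equiv0$. Hence
  \[
    1-P_\varphi\equiv(1-P_\varphi)(1-P_\alpha)(1-P_\beta).
  \]
  Expanding $P_\varphi$ by~\eqref{eq:down} and applying~\eqref{eq:up} to
  $\alpha$ and~$\beta$ gives $P_\varphi(1-P_\alpha)(1-P_\beta)\equiv0$.
  Together these yield
  \begin{equation}\label{eq:or}
    1-P_{\alpha\lor\beta}\equiv(1-P_\alpha)(1-P_\beta).
  \end{equation}

  \medskip\noindent\textbf{Inferences.}
  Let $\sigma$ be a fixed schematic formula in $\neg,\lor,0,1$.
  By~\eqref{eq:or} and induction on~$\sigma$,
  \[
    P_{\sigma(\theta_1,\dots,\theta_a)}
      \equiv\sigma(P_{\theta_1},\dots,P_{\theta_a}),
  \]
  where the right side is evaluated pointwise. Let $J_i\subseteq[i-1]$ index
  the premises of the line~$\varphi_i$. Then
  \begin{equation}\label{eq:rule}
    (1-P_{\varphi_i})\prod_{j\in J_i}P_{\varphi_j}\equiv0.
  \end{equation}
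  For a schematic rule, this follows from its soundness. A $\MOD$ axiom is a
  fixed schematic formula applied to at most four formulas. Its pointwise value
  is~$1$, because the polynomial of a $\MOD$ formula computes that gate exactly
  from the polynomials of its arguments. For an initial clause~$C$, the left
  side of~\eqref{eq:rule} is~$A_{t,C}$.

  Put $G_i=1-P_{\psi_i}$. For $1\le j\le i$, the formula $\neg\varphi_j$ is a
  disjunct of~$\psi_i$, so \eqref{eq:up} gives $G_i(1-P_{\varphi_j})\equiv0$.
  Using first~\eqref{eq:or}, then this observation, and then~\eqref{eq:rule},
  we obtain
  \[
    G_{i-1}-G_i\equiv G_{i-1}(1-P_{\varphi_i})
    \equiv G_{i-1}(1-P_{\varphi_i})\prod_{j\in J_i}P_{\varphi_j}\equiv0.
  \]
  The congruence for one value of~$i$ is not used in proving it for another, so
  the degree bound is uniform in~$i$. Also $G_0=1$ and
  $G_N=G_N(1-P_{\varphi_N})\equiv0$. Summing over~$i$ gives $1\equiv0$, which
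  is~(C2).

  \medskip\noindent\textbf{Parameters.}
  The polynomials $X_{t,h}$ and $A_{t,C}$ are Boolean, so their coefficients
  lie in~$\FF_p$. Apply an $\FF_p$-linear map $\FF_q\to\FF_p$ that fixes~$1$ to
  the identities witnessing (C1) and~(C2). This gives identities over~$\FF_p$
  and does not increase any degree. Let $r$ be the largest integer with
  $2^{r+1}\le T$. Then $2^r>T/4$, so we can discard rows and add zero columns
  to make $X$ a $2^{r+1}\times2^r$ placement. The degree of the certificate is
  $O(\ell\Delta)=(O(\log s))^{d+2}$, and its order is at most
  $(d+1)\ell\log q=O((d+1)\log^2s)$.
\end{proof}

\subsection{From certificates to linear clauses}

In this subsection, derivations are in $\Rlin$ from $f(\Gamma,K)$, and
$M=|f(\Gamma,K)|$. A polynomial $\sum_Ia_I\prod_{i\in I}x_i$ of degree at
most~$K$ stands for the affine form $\sum_Ia_Iy_I$.

\begin{lemma}\label{lem:ideal}
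  \leavevmode
  \begin{enumerate}[label=(\alph*),itemsep=0pt]
  \item Let $P=\sum_{j=1}^{J}Q_jP_j$, where $J\ge1$ and
    $\deg Q_j+\deg P_j\le K$ for all~$j$. From the clauses $B_j\lor(P_j=0)$ one
    can derive $B_1\lor\dots\lor B_J\lor(P=0)$ in $J\cdot\poly(M)$ lines.
  \item If $P$ is Boolean and $2\deg P\le K$, then $(P=0)\lor(P=1)$ can be
    derived in $\poly(M)$ lines.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) For $|I|<K$ and $i\in[n]$, Fact~\ref{fact:standard}(a) gives
  constant-length derivations of
  \[
    (x_i=1)\lor(y_{I\cup\{i\}}=0)\qquad\text{and}\qquad
    (x_i=0)\lor(y_{I\cup\{i\}}-y_I=0).
  \]
  Let $\deg R<K$. Linear combinations of these clauses give
  $(x_i=1)\lor(x_iR=0)$ and $(x_i=0)\lor(x_iR-R=0)$. From the second clause and
  $B\lor(R=0)$ we get $B\lor(x_i=0)\lor(x_iR=0)$. Combining this with the first
  clause and deleting $1=0$ leaves $B\lor(x_iR=0)$. So we can multiply an
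  equation by a variable. By repetition we multiply each $P_j$ by each monomial
  of~$Q_j$, and then we take a linear combination.

  (b) For any affine form $L$, the clause $\bigvee_{a\in\FF_p}(L=a)$ is derived
  by adding the terms of~$L$ one at a time. Each term takes $O(1)$ lines and
  uses the clause $(y=0)\lor(y=1)$ for its variable. Take $L=P$. For
  $a\notin\{0,1\}$, the product $(P-a)(P+a-1)=a-a^2$ is a nonzero constant, so
  the equation $P=a$ can be removed by part~(a).
\end{proof}

\begin{lemma}\label{lem:refutation}
  If $\Gamma$ has a pigeonhole certificate of degree~$k$ and order~$r$, and
  $K\ge2r^2k$, then $f(\Gamma,K)$ has a $\Rlin$ refutation of size
  $2^{O(r^2)}\poly(M)$.
\end{lemma}

\begin{proof}
  Let $m=2^r$. For a placement~$Y$, call $Y[a]=\bigvee_b(Y_{a,b}=1)$ the
  \emph{row clause} of~$a$. We derive the row clauses of the placement~$X$ of
  the certificate, and then refute them by the argument of~\cite{MPW02}.

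  \medskip\noindent\textbf{Row clauses.}
  Fix a row~$t$. Lemma~\ref{lem:ideal}(b) and weakening give
  $X[t]\lor(X_{t,h}=0)$ for every~$h$. By (C1) and Lemma~\ref{lem:ideal}(a), we
  obtain $X[t]\lor(\lambda A_{t,C}=0)$ for all $\lambda\in C\in\Gamma$. The
  identity
  \[
    A_{t,C}=\lambda A_{t,C}-A_{t,C}(\lambda-1)
  \]
  now lets us replace the equations $\lambda=1$ of the initial clause~$C$, one
  after another, by $A_{t,C}=0$. This yields $X[t]\lor(A_{t,C}=0)$. Finally
  (C2) gives $X[t]\lor(1=0)$, and hence~$X[t]$.

  \medskip\noindent\textbf{Products.}
  Let $V$ and $Y$ be placements whose degrees sum to at most~$K/2$, and suppose
  that the matrix product $W=VY$ is defined. Under any assignment, each column
  of~$W$ is zero or is a column of~$V$. So $W$ is a placement. Given a
  clause~$B$ and all the clauses $B\lor V[a]$ and $B\lor Y[b]$, we can derive
  $B\lor W[a]$ as follows.

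  Since $V_{a,b}=Y_{b,h}=1$ forces $W_{a,h}=1$, we have
  \[
    W_{a,h}-1=(1-W_{a,h})(V_{a,b}-1)+(1-W_{a,h})V_{a,b}(Y_{b,h}-1).
  \]
  Let $D_b=B\lor W[a]\lor\bigvee_{b'\ge b}(V_{a,b'}=1)$. The clause $D_1$ is a
  weakening of $B\lor V[a]$. Using $D_b$, the identity above, and
  Lemma~\ref{lem:ideal}(a), replace each equation $Y_{b,h}=1$ of $B\lor Y[b]$
  in turn by $W_{a,h}=1$. The result is~$D_{b+1}$. After the last~$b$ we have
  $B\lor W[a]$. The number of lines is polynomial in~$M$ and in the dimensions
  of the matrices.

  Let $X^{(i)}$ be the block-diagonal matrix with $2^i$ copies of~$X$. It is a
  $2^{i+1}m\times2^im$ placement, and its row clauses are weakenings of those
  of~$X$. Therefore
  \[
    Z=X^{(r-1)}\cdots X^{(1)}X^{(0)}
  \]
  is an $m^2\times m$ placement of degree at most~$rk$ whose row clauses can be
  derived in $\poly(m,M)$ lines. We index its rows by $[m]^2$.

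  \medskip\noindent\textbf{Halving the holes.}
  For a suitable $\Lambda=\poly(m,M)$, we prove the following statement by
  induction on $j=0,\dots,r$.
  \begin{quote}
    Let $Y$ be an $m\times2^j$ placement of degree at most $(r-j)rk$, and let
    $B$ be a clause. Then $B$ can be derived from the row clauses of~$Z$ and
    the clauses $B\lor Y[a]$, $a\in[m]$, in at most $(m+2)^j\Lambda$ lines.
  \end{quote}
  If $j=0$, then $1=-(Y_{1,1}-1)-Y_{1,1}(Y_{2,1}-1)$. So
  Lemma~\ref{lem:ideal}(a) gives $B\lor(1=0)$, and hence~$B$.

  Let $j\ge1$. The placement $W=ZY$ has degree at most $(r-j+1)rk\le K/2$, so
  we can derive all the clauses $B\lor W[(a,a')]$. Split its columns into
  halves $H_0$ and~$H_1$, and define
  \[
    Y^{a}_{a',h}=W_{(a,a'),h}\quad(h\in H_0),\qquad\qquad
    Y'_{a,h}=\sum_{a'\in[m]}W_{(a,a'),h}\quad(h\in H_1).
  \]
  The matrices $Y^1,\dots,Y^m$ and~$Y'$ are $m\times2^{j-1}$ placements of
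  degree at most $(r-j+1)rk$. For $h\in H_1$ we have
  \[
    Y'_{a,h}-1=(1-Y'_{a,h})(W_{(a,a'),h}-1).
  \]
  By Lemma~\ref{lem:ideal}(a), the clause $B\lor W[(a,a')]$ therefore yields
  $B\lor Y'[a]\lor Y^a[a']$. For each~$a$, apply the induction hypothesis to
  the placement~$Y^a$ and the clause $B\lor Y'[a]$. This derives $B\lor Y'[a]$.
  One more application, to $Y'$ and~$B$, derives~$B$. The number of lines is at
  most $(m+1)(m+2)^{j-1}\Lambda+\Lambda\le(m+2)^j\Lambda$.

  Now take $j=r$, let $B$ be empty, and let $Y$ be the identity matrix, whose
  row clauses are weakenings of $0=0$. We obtain a refutation with
  $2^{O(r^2)}\poly(M)$ lines. Along the recursion, $B$ acquires at most
  $2^{r-1}+\dots+1<m$ equations. So every line has size $\poly(m,M)$.
\end{proof}

\subsection{Regularity}

Buss and Yolcu~\cite{BY24} make a resolution refutation regular by moving
repeated resolutions on a variable to fresh copies of it. With parities, a
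fresh copy of a form~$L$ is available as $L+z$, where $z$ is a new variable
that is required to be zero. This gives the analog of their theorem for
$\Rxor$, with polynomial overhead.

\begin{lemma}\label{lem:regular}
  If a CNF formula $\Sigma$ has a parity dag of size at most~$S$, and
  $z_1,\dots,z_S$ are fresh variables, then
  $\Sigma\land\overline{z_1}\land\dots\land\overline{z_S}$ has a regular parity
  dag of size $\poly(S)$.
\end{lemma}

\begin{proof}
  Assign a different variable~$z$ to each query of the given dag and to each
  occurrence of an equation in a label. To \emph{mask} a form or an equation is
  to replace its form~$L$ by $L+z$, where $z$ is the assigned variable.

  We first describe a subgraph that we call a \emph{check}. It starts at a node
  labeled by a masked system $\{L_j+z_j=a_j\}_j$ whose unmasked version
  $\{L_j=a_j\}_j$ falsifies a clause~$C$ of~$\Sigma$. Choose a maximal linearly
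  independent subfamily of the~$L_j$. Query its members one after another,
  adding each answer to the label. If the answer for $L_j$ differs from~$a_j$,
  the label implies $z_j=1$, and we stop at a sink. If all answers agree, the
  label determines the value of every~$L_j$. Either one of these values differs
  from~$a_j$, and the label falsifies~$\overline{z_j}$, or none does, and the
  label falsifies~$C$. So the last node is a sink as well.

  For each old node~$v$, the new dag has a node~$v'$ labeled by the masked
  version of~$\Phi_v$. If $v$ is a sink, a check starts at~$v'$. Otherwise $v'$
  queries the masked version of~$L_v$. Suppose that the answer is~$a$ and that
  the old edge for~$a$ leads to~$w$. Along a path of new nodes, we then query
  the masked forms of~$\Phi_w$ in turn, keeping all answers in the label. If
  every answer is the one prescribed by~$\Phi_w$, the path ends at~$w'$. At the
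  first answer that is not, the unmasked version of the label is inconsistent,
  because $\Phi_v\cup\{L_v=a\}$ implies~$\Phi_w$. There we start a new check.
  The result is a parity dag of size $\poly(S)$ with nonzero queries.

  Each variable~$z$ occurs in only one queried form. That form is queried at
  most once on any path, since a path of the old dag visits each node at most
  once. Now let $u$ be a node of the new dag, and let
  $L\in\Pre(u)\cap\Post(u)$. Write $L$ as a sum of distinct forms queried at
  proper ancestors of~$u$. If one of them were masked, its variable~$z$ would
  occur in~$L$ but in no form of $\Post(u)$. So all of them are unmasked. If
  the sum is empty, then $L=0$. Otherwise $u$ lies in a check, and $L$ is a sum
  of earlier queries of that check. But $\Post(u)$ is spanned by the remaining
  queries of the same check, and linear independence gives $L=0$.
\end{proof}

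\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Lemma~\ref{lem:certificate} gives a certificate whose degree~$k$ and
  order~$r$ satisfy $2r^2k\le(c\log s)^{d+6}\le K$, provided that $c$ is large
  enough. By Lemma~\ref{lem:refutation}, the formula $f(\Gamma,K)$ has a
  $\Rlin$ refutation of size $2^{O(r^2)}|\Gamma|^{O(K)}=|\Gamma|^{O(K)}$. The
  implicit constant does not depend on~$c$. So for large~$c$ this refutation
  has size at most~$S$, and for $p=2$ so does the corresponding parity dag.
  This proves~(a), and (b) follows by Lemma~\ref{lem:regular}. For fixed~$d$,
  the choice $K=\lceil(c\log s)^{d+6}\rceil$ gives maps~$g$ as in
  Definition~\ref{def:effective}.
\end{proof}

Our transformation has quasipolynomial size because the approximators have
polylogarithmic degree. We do not know whether another transformation avoids
this cost.

\begin{question}
  Does $\Rxor$ effectively simulate $\AC[2]$-Frege of every fixed depth with
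  polynomial overhead?
\end{question}

\section{Corollaries}\label{sec:corollaries}

\subsection{Collapse of depth}

Undoing the transformation gives a result about ordinary simulation.

\begin{corollary}\label{cor:collapse}
  Let $p$ be a prime. For a family of CNF formulas~$\Gamma$ the following are
  equivalent, where all bounds are in terms of~$|\Gamma|$.
  \begin{enumerate}[label=(\arabic*),itemsep=0pt]
  \item The formulas have $\AC[p]$-Frege refutations of some fixed depth and
    quasipolynomial size.
  \item They have pigeonhole certificates of polylogarithmic degree and order.
  \item For some polylogarithmic~$K$, the formulas $f(\Gamma,K)$ have $\Rlin$
    refutations of quasipolynomial size.
  \item For some polylogarithmic~$K$, the formulas~$\Gamma$ have $\RPC{K}$
    refutations of quasipolynomial size.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Lemma~\ref{lem:certificate} shows that (1) implies~(2),
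  Lemma~\ref{lem:refutation} that (2) implies~(3), and
  Fact~\ref{fact:standard}(b) that (4) implies~(1).

  To pass from (3) to~(4), substitute $x^I=\prod_{i\in I}x_i$ for~$y_I$. All
  inferences remain valid, so it is enough to derive the images of the initial
  lines. Let $i\in I$ and $J=I\setminus\{i\}$. By induction on~$|I|$ we have
  the clause $(x^J=0)\lor(x^J=1)$, and $(x_i=0)\lor(x_i=1)$ is an initial line.
  Multiplication turns these into $(x^I=0)\lor(x^J=1)$ and
  $(x^I=0)\lor(x_i=1)$. Now use the identity
  \[
    x^I-1=x_i(x^J-1)+(x_i-1).
  \]
  From the first two clauses it gives $(x^J=0)\lor(x_i=0)\lor(x^I=1)$. From the
  last two it gives $(x^I=0)\lor(x^I=1)$. Up to scalar multiples, these are all
  the clauses required, and each takes $\poly(K)$ lines.
\end{proof}

\subsection{Automatability}

A system is \emph{automatable in quasipolynomial time} if some algorithm finds
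a refutation of every unsatisfiable~$\Gamma$ in time quasipolynomial in
$|\Gamma|+s$, where $s$ is the least size of a refutation of~$\Gamma$ in the
system. It is \emph{weakly} automatable in quasipolynomial time if the output
may belong to another fixed proof system. The next corollary follows the
pattern of those in~\cite{PS10,BY24}.

\begin{corollary}
  Fix a prime $p$ and a depth $d\ge d_0$. Then $\Rlin$ is weakly automatable in
  quasipolynomial time if and only if depth-$d$ $\AC[p]$-Frege is. If $\Rlin$
  is automatable in quasipolynomial time, then so is depth-$d$ $\AC[p]$-Frege.
  For $p=2$, both statements also hold for regular $\Rxor$.
\end{corollary}

\begin{proof}
  By Fact~\ref{fact:standard}(b), an algorithm that weakly automates the Frege
  system also weakly automates the other systems. Conversely, suppose that we
  have an algorithm for one of the other systems, and let $g$ be the
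  corresponding map from Theorem~\ref{thm:main}. For $s=2,3,\dots$, run the
  algorithm on $g(\Gamma,s)$ for the time that it would need if $\Gamma$ had a
  depth-$d$ refutation of size~$s$. This succeeds within quasipolynomial time.
  The output, together with $s$ and the computation of $g(\Gamma,s)$, certifies
  that $\Gamma$ is unsatisfiable.

  If the output is a $\Rlin$ refutation or a parity dag, set any variables~$z$
  to zero, substitute as in the proof of Corollary~\ref{cor:collapse}, and
  apply Fact~\ref{fact:standard}(b). This produces a refutation of~$\Gamma$ of
  depth at most~$d_0$.
\end{proof}

\subsection{Growth of dimension}

The lower bound method of Pang~\cite{Pan26}, on which \cite{Tse26} builds,
controls approximation errors through the growth of spaces of low-degree
polynomials. A pigeonhole certificate yields a growth criterion of this kind by
double counting.

Let $R_D$ be the space of polynomials of degree at most~$D$. For $\Gamma$ of
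width at most~$D$, let $\cC_D\subseteq R_D$ be the space of polynomials that
polynomial calculus derives from~$\Gamma$ in degree~$D$. It contains each~$F_C$,
and it contains $QP$ whenever $P\in\cC_D$ and $\deg Q+\deg P\le D$. For a
subspace $U\subseteq R_D$, let $\delta(U)$ be the dimension of its image in
$R_D/\cC_D$. Let $R_kU$ be the span of the products $Qu$ with $Q\in R_k$ and
$u\in U$.

\begin{corollary}
  Suppose that $\Gamma$ has width at most~$w$ and has an $\AC[p]$-Frege
  refutation of depth~$d$ and size $s\ge2$. Then there is
  $k=(O(\log s))^{d+2}$ such that
  \[
    \delta(R_kU)\ge2\,\delta(U)
  \]
  for every $D\ge3k+w$ and every subspace $U\subseteq R_{D-3k-w}$.
\end{corollary}

\begin{proof}
  Take the certificate from Lemma~\ref{lem:certificate}, of degree~$k$ and with
  $m$~holes. Fix a row~$t$, and let $u\in U$. If $X_{t,h}u\in\cC_D$ for
  all~$h$, then multiplying~\eqref{eq:narrow} by~$u$ shows that $u\in\cC_D$.
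  Hence
  \[
    \delta(U)\le\sum_h\delta(X_{t,h}U).
  \]
  Next fix a column~$h$. If $\sum_tX_{t,h}u_t\in\cC_D$ with all $u_t\in U$,
  then multiplying by~$X_{t,h}$ shows that $X_{t,h}u_t\in\cC_D$ for each~$t$.
  So the images of the spaces $X_{t,h}U$ are independent, and
  \[
    \sum_t\delta(X_{t,h}U)\le\delta(R_kU).
  \]
  Summing the first inequality over the $2m$ rows and the second over the $m$
  columns gives $2m\,\delta(U)\le m\,\delta(R_kU)$.
\end{proof}

\end{document}
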